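\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{Dummy Players and Penrose's Law in Dirichlet Voting Games:\\ A Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which players have power in a large weighted voting game with a fixed quota $q\in[\frac12,1)$ and weights drawn from the symmetric Dirichlet distribution with parameter $\alpha\le1$. Put $c=n\alpha\ln2$, where $n$ is the number of players. The number of non-dummy players evolves like the component of a vertex in the Erd\H{o}s--R\'enyi graph $G(n,c/n)$. For $c\le1$ it is bounded in probability. For fixed $c>1$ it is either bounded or close to $\rho n$, where $1-\rho=e^{-c\rho}$, with the Gaussian fluctuations of the giant component. The last dummies disappear at $c=\ln n+O(1)$, where their number is asymptotically Poisson. For fixed $c>1$ we also prove that, apart from boundedly many exceptions, every player either is a dummy or has Penrose--Banzhaf power nearly proportional to their weight, even though the largest weights do not tend to zero.
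\end{abstract}

\section{Introduction}

Consider $n$ players with a weight vector $\mathbf w$ in the probability simplex $\Delta_n$, and a quota $q\in[\frac12,1)$. A coalition wins if its weight is at least $q$. The absolute Penrose--Banzhaf index of player $k$ is
\begin{equation}\label{psi}
\psi_k(q):=\PP_\xi\Big(q-w_k\le\sum_{i\ne k}\xi_iw_i<q\Big),
\end{equation}
where the votes $\xi_i\in\{0,1\}$ are independent and fair. The player is a \emph{dummy} if $\psi_k(q)=0$. Power is monotone in weight, so the non-dummies are the largest players.

Boratyn et al.\ (2020) study the average power of the $k$-th largest player when the weights are uniform on $\Delta_n$. They propose two continuations: a theory for large $n$, and an extension to other Dirichlet measures. Here we take up both. The weight vector $\mathbf W$ has the symmetric Dirichlet distribution with parameter $\alpha=\alpha_n\in(0,1]$. The value $\alpha=1$ gives the uniform measure, and smaller values give more unequal weights. When $n\alpha$ is bounded, a few players hold most of the weight and are followed by a long tail of small ones.

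Someone who fixes a voting rule before the weights are known has two basic questions. How many players will have any say? Will their power be proportional to their weights, as Penrose expected? Averages do not settle these questions. For example, $\int_0^1\psi_k(q)\,dq=w_k$ for every weight vector, even if player $k$ is a dummy at nearly all quotas. We therefore describe the random game itself.

Let $N_n$ be the number of non-dummies and put
\[
c_n:=n\alpha_n\ln2 .
\]
For $c>1$, let $\rho=\rho(c)$ be the positive root of $1-\rho=e^{-c\rho}$. For every fixed $q\in[\frac12,1)$ we prove the following as $n\to\infty$.
\begin{enumerate}
\item If $c_n\to c\le1$, then $N_n$ converges in distribution to a finite random variable (Theorem~\ref{thm:giant}).
\item If $c_n\to c\in(1,\infty)$, then $N_n$ is either bounded or $\rho(c_n)n+O(\sqrt n)$, and both cases have positive limiting probability. In the second case $N_n$ is asymptotically normal and lies within a bounded distance of the last rank $k$ whose weight is at least $2^{-k}$ (Theorem~\ref{thm:giant}).
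\item In the same regime, power is proportional to weight up to a factor $1\pm\varepsilon$ for all non-dummies except boundedly many of the largest and the smallest (Theorem~\ref{thm:penrose}).
\item If $c_n-\ln n\to t$, the number of dummies is asymptotically Poisson with mean $e^{-t}$. Uniformly in $0<\alpha\le1$, the probability that there is no dummy is $\exp(-n2^{-n\alpha})+o(1)$ (Theorem~\ref{thm:poisson} and Corollary~\ref{cor}).
\end{enumerate}
Here ``bounded'' means bounded in probability. The critical value, the fraction $\rho$, the limiting variance and the Poisson law are those of the random graph $G(n,c_n/n)$ (Erd\H{o}s and R\'enyi, 1959, 1960; Bollob\'as and Riordan, 2012). None of them depends on the quota. Since being a dummy is a property of the game, statements 1, 2 and 4 apply equally to the Shapley--Shubik index.

The reason for the analogy is as follows. The $k$ largest players form $2^k$ coalitions, so one expects them to approximate the quota to within $2^{-k}$ at best. Smaller players should then matter only as long as the number of weights above $2^{-u}$ stays ahead of $u$. This number grows almost exactly like the number of vertices discovered in the first $u$ steps of exploring a random graph. The main task is to prove that the counting obstruction is the only one that operates beyond the first few scales.

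\subsection{Related work}

Asymptotic proportionality of power and weight goes back to Penrose (1946, 1952). Lindner and Machover (2004) proved it for the quota $\frac12$ under assumptions that include a finite set of possible weights, and Lindner and Owen (2007) gave cases in which it fails. Dubey and Shapley (1979) treated a fixed number of large players together with many uniformly small ones. In Theorem~\ref{thm:penrose} the weights occupy a number of dyadic scales linear in $n$, and the weight of a random coalition is not asymptotically normal. Barth\'el\'emy et al.\ (2013) studied the probability of dummies under uniform weights. Jelnov and Tauman (2014) and Filmus et al.\ (2016) studied the Shapley--Shubik index under random weights.

The value $n\alpha=1/\ln2$ has counterparts in other subjects, and we do not claim it as new. It is the threshold for sums of cycle lengths of Ewens permutations in Brito et al.\ (2018). Burnette (2026) determines, for each fixed Ewens parameter, the order of the probability that a given integer is such a sum. The same balance between entropy and contraction governs absolute continuity of random Bernoulli convolutions (Peres et al., 2006); see Baker et al.\ (2025) on continuous densities in that model. These results are closest to our Section~\ref{sec:limit}, which concerns infinitely many players. The resolution $2^{-n}$ is also familiar from random number partitioning (Borgs et al., 2001). We have not found statements 2--4, which follow the finite game down to its last relevant scale, in earlier work.

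Two of our methods are borrowed. The proof in the Appendix adapts the descendant sequences of Tikhomirov (2020). Reading off the size of a giant from the return time of a walk is standard for random graphs (Bollob\'as and Riordan, 2012).

\section{Voting Weights on the Dyadic Scale}

\subsection{Definitions}

The quota $q\in[\frac12,1)$ is fixed throughout. We use unnormalized weights $X_i>0$, finite or countable in number, with finite sum $S$, and put $W_i=X_i/S$. An arrow $\downarrow$ indicates that players are ranked by decreasing weight. A coalition $\xi$ wins if and only if $\sum_i(\xi_i-q)X_i\ge0$.

Given the weights, let $\mu$ be the distribution of $\sum_i\xi_iX_i$, and let $\mu^{(k)}$ be the same distribution with player $k$ omitted. Put
\[
h_k(y):=\frac{\mu^{(k)}([y-X_k,y))}{X_k},\qquad
\phi_s(y):=2^s(1-2^s|y|)_+,\qquad F_s:=\mu*\phi_s .
\]
Then
\begin{equation}\label{ratio}
\psi_k(q)/W_k=S\,h_k(qS).
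\end{equation}
The function $F_s$ is a probability density with Lipschitz constant at most $4^s$.

In the $n$-player game the $X_i$ are independent $\mathrm{Gamma}(\alpha,1)$ variables. In the \emph{limit game} with parameter $c>0$ they are the points of a Poisson process on $(0,\infty)$ with intensity $\theta x^{-1}e^{-x}dx$, where $\theta=c/\ln2$. In that case $\mathbf W^\downarrow$ has the Poisson--Dirichlet distribution with parameter $\theta$.

For an integer $u\ge1$, \emph{cell} $u$ is the interval $[2^{-u},2^{1-u})$. Cell $0$ is $[1,\infty)$. Define
\[
M(u):=\#\{i:X_i\ge2^{-u}\},\qquad H(u):=M(u)-u,\qquad R(u):=\sum_{X_i<2^{-u}}X_i .
\]
Let $\cC$ be the $\sigma$-field that records the cell of each player and the exact weights in cell $0$. In the limit game, the points within each cell are labelled in random order.

Given $\cC$, the weights are independent. A weight in cell $u\ge1$ has a density proportional to $x^{\alpha-1}e^{-x}$ on that cell, with $\alpha=0$ in the limit game. This density decreases by a factor of at most $4$ across the cell, so its total variation on $\R$ is at most $2^{u+3}$. We use the following abstraction of this fact.

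\begin{definition}
A random weight has \emph{level} $u\in\{0,1,\dots\}$ if it has a density of total variation at most $2^{u+3}$; it then also has every higher level. Let $K$ be a positive integer, and let $\omega\ge0$ satisfy $\omega(0)=0$ and $|\omega(u+1)-\omega(u)|\le\frac12$. A family of independent weights is \emph{$(\omega,K)$-rich up to level $s$} if, for every integer $0\le u\le s$, at least $u+\omega(u)-K$ of its members have level $u$.
\end{definition}

Deleting one member replaces $K$ by $K+1$. Given $\cC$, at least $M(u)-M(0)$ players have level $u$.

\subsection{Smoothing estimates}

A \emph{test function of level $s$} is a difference of two probability densities that are bounded by $2^{s+1}$ and vanish outside a common interval of length $2^{2-s}$. An example is $\phi_{s+1}-\phi_s$.

\begin{lemma}\label{lem:L2}
Let $X_1,\dots,X_m$ be independent, with densities of total variation at most $v_1,\dots,v_m$. For every test function $g$ of level $s$,
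\[
\E\|\mu*g\|_2^2\le256\Big(2^{s-m}+2^{-s}\sum_{j=1}^m2^{-j}v_j^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $t\ne0$ and put $A=2^{-m}+t^{-2}\sum_j2^{-j}v_j^2$. We claim that
\[
\E|\hat\mu(t)|^2=\prod_j\tfrac12(1+\E\cos tX_j)\le64A .
\]
This is clear if $A\ge1$. Otherwise let $J\in\{0,\dots,m\}$ be the largest integer with $2^JA\le1$. We have $|\E\cos tX_j|\le v_j/|t|\le(2^jA)^{1/2}\le2^{(j-J)/2}$. Keeping only the first $J$ factors bounds the product by $2^{-J}\exp(\sum_{i\ge0}2^{-i/2})\le64A$.

Next, $\|g\|_2^2\le\|g\|_\infty\|g\|_1\le2^{s+2}$. The primitive of $g$ is bounded by $1$ and vanishes outside an interval of length $2^{2-s}$, so its squared $L^2$ norm is at most $2^{2-s}$. Plancherel's identity, applied to $g$ and to its primitive, finishes the proof.
\end{proof}

Suppose that a family is $(\omega,K)$-rich up to level $s\ge K+1$. List its members in increasing order of their least levels $u_j$, keep the first $m=\lceil s+\omega(s)-K\rceil$, and put $v_j=2^{u_j+3}$. Richness at level $u-1$ gives $\sum_{j:u_j=u}2^{-j}\le2^{K+2-u-\omega(u)}$, and for $u=0$ this bound is trivial. Since $\omega(u)\ge\omega(s)-(s-u)/2$, it follows that
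\begin{equation}\label{sums}
2^{s-m}+2^{-s}\sum_{j\le m}2^{-j}v_j^2\le C_K2^{-\omega(s)},\qquad
\sum_{j\le m}2^{-j}v_j\le C_K\sum_{u\le s}2^{-\omega(u)} .
\end{equation}

\begin{proposition}\label{prop:point}
Suppose that the weights are $(\omega,K)$-rich up to level $s\ge K+2$. For every test function $g$ of level $s$ and every $b\in\R$,
\[
\E\big[(\mu*g)(qS+b)^2\big]\le C\,2^{-\omega(s)},\qquad C=C(K,q).
\]
\end{proposition}

\begin{proof}
Some weight, say $X_1$, has level $K+1$. Put $G=\mu^{(1)}*g$ and $S'=S-X_1$. Convolution with a probability measure does not increase the $L^2$ norm, so Lemma~\ref{lem:L2} and \eqref{sums} give $\E\|G\|_2^2\le256\,C_{K+1}2^{-\omega(s)}$. Moreover,
\[
(\mu*g)(qS+b)=\tfrac12G(qS'+b+qX_1)+\tfrac12G(qS'+b-(1-q)X_1).
\]
The density of $X_1$ is at most $2^{K+3}$. Given the other weights, each of the two values of $G$ therefore has second moment at most $2^{K+3}\|G\|_2^2/(1-q)$.
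\end{proof}

The next estimate holds at all thresholds simultaneously. Its proof is in the Appendix.

\begin{proposition}\label{prop:unif}
Let $\omega(u)=\kappa u^{3/4}$ with $0<\kappa\le\frac12$, and put $\zeta(s)=\sum_{u\ge s}2^{-\omega(u)/5}$. For all $K$ and $\delta>0$ there are $s_0$ and $B$, depending only on $\kappa,K,\delta$, with the following property. If the weights are $(\omega,K)$-rich up to level $s^*\le\infty$, then with probability at least $1-\delta$ we have, for all integers $s_0\le s_1\le s\le s^*$ and all players $k$,
\begin{align}
\|F_s-F_{s_1}\|_\infty&\le\zeta(s_1),\label{U1}\\
\|h_k-F_{s_1}\|_\infty&\le\zeta(s_1)+2\cdot4^{s_1}X_k+2^{1-s}B/X_k .\label{U2}
\end{align}
On the same event, \eqref{U2} holds for any additional player $k$ outside the family, with $\mu^{(k)}:=\mu$.
\end{proposition}

\subsection{An upper bound on the number of non-dummies}

\begin{lemma}\label{lem:upper}
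In the $n$-player game, suppose that one of the cells $1,\dots,K$ is occupied. For every $\cC$-measurable integer $s\ge K$,
\[
\PP(N_n>M(s)\mid\cC)\le C\sum_{u>s}2^{H(u)},\qquad C=C(K,q).
\]
\end{lemma}

\begin{proof}
If a player of weight below $2^{-s}$ is ever decisive, then some vote $\xi$ of the $M(s)$ largest players satisfies
\[
\Big|\sum_{X_i\ge2^{-s}}(\xi_i-q)X_i\Big|\le R(s)\le\bar R:=\sum_{u>s}2^{1-u}\big(M(u)-M(u-1)\big).
\]
One weight in the sum on the left has a conditional density bounded by $2^{K+2}$. Hence, for each of the $2^{M(s)}$ votes, that sum lies in $[-\bar R,\bar R]$ with probability at most $2^{K+3}\bar R/(1-q)$. Finally, $2^{M(s)}(M(u)-M(u-1))\le2^{M(u)}$ for $u>s$.
\end{proof}

\section{The Game with Infinitely Many Players}\label{sec:limit}

In the limit game, let $N_\infty$ be the number of players for whom \eqref{psi} is positive. Let $\Lambda$ be the compact set of all sums $\sum_i\xi_iX_i$. If $qS\notin\Lambda$, the outcome depends on finitely many votes, and so $N_\infty<\infty$.

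\begin{theorem}\label{thm:limit}
Consider the limit game with parameter $c>0$.
\begin{enumerate}
\item[(a)] If $c\le1$, then almost surely $qS\notin\Lambda$, so $N_\infty<\infty$.
\item[(b)] If $c>1$, then almost surely $\mu$ has a continuous density $F$, and $F_s\to F$ and $h_k^\downarrow\to F$ uniformly. The three events
\[
\cB:=\{F(qS)>0\},\qquad\{N_\infty=\infty\},\qquad\{qS\in\Lambda\}
\]
coincide up to null sets. Their probability $\gamma(c,q)$ lies in $(0,1)$.
\end{enumerate}
\end{theorem}

Thus, almost surely, either finitely many players decide everything, or $\psi_k^\downarrow/W_k^\downarrow$ tends to a positive limit.

\begin{proof}
The process $M(u)$ has independent Poisson increments, and $\E M(u)=cu+O(1)$. Also $\E R(u)\le\theta2^{-u}$.

(a) The set $\Lambda$ is covered by $2^{M(u)}$ intervals of length $R(u)$. By the Borel--Cantelli lemma, $R(u)\le u^22^{-u}$ for all large $u$. By the law of the iterated logarithm, $M(u)\le u-\sqrt u$ for infinitely many $u$. Hence $\Lambda$ is almost surely a Lebesgue null set.

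Now condition on $\cC$ and on all weights except one weight $X_1$ outside cell $0$. The other weights have a sum $S'$ and a null set of subsums $\Lambda'\subset\Lambda$. The event $qS\in\Lambda$ requires $qS'+qX_1\in\Lambda'$ or $qS'-(1-q)X_1\in\Lambda'$. It has probability zero because $X_1$ has a conditional density.

(b) Almost surely $M(u)/u\to c>1$. So, given $\cC$, the weights are $(\frac12u^{3/4},K)$-rich up to level $\infty$ for some finite $K$. By \eqref{U1}, the $F_s$ converge uniformly to a continuous function $F$, which must be a density of $\mu$. Letting $s\to\infty$, then $X_k\to0$, then $s_1\to\infty$ in \eqref{U2} gives $h_k^\downarrow\to F$. In particular $\cB\subset\{N_\infty=\infty\}\subset\{qS\in\Lambda\}$. It remains to prove the reverse inclusion and to bound the probability.

Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $\theta\,dx/x$. By the same argument, the sum $\sum_{x\in\Pi}(\xi_x-q)x$ almost surely has a continuous density $D_\Pi$. Put $\pi(y)=\PP(D_\Pi(y)>0)$. Fatou's lemma shows that $\pi$ is lower semicontinuous.

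We claim that $\pi(y)>0$ for every $y$. Add to $\Pi$ independent uniform points $Z_1,\dots,Z_{2l}\in(0,1)$. By the Mecke formula, the law of the resulting process $\Pi'$ is absolutely continuous with respect to that of $\Pi$. Also $D_{\Pi'}(y)\ge4^{-l}D_\Pi(y-V)$, where
\[
V=(1-q)(Z_1+\dots+Z_l)-q(Z_{l+1}+\dots+Z_{2l})
\]
has a positive density on $(-ql,(1-q)l)$. Since $D_\Pi$ integrates to $1$, we get $\PP(D_{\Pi'}(y)>0)>0$ for large $l$, which proves the claim. Consequently $\pi$ is bounded away from zero on compact sets.

Let $\mathcal F_u$ be generated by the weights that are at least $2^{-u}$, and put
\[
d_u:=2^u\min_\xi\Big|\sum_{X_i\ge2^{-u}}(\xi_i-q)X_i\Big| .
\]
The remaining weights, multiplied by $2^u$, are independent of $\mathcal F_u$. They form a Poisson process on $(0,1)$ with intensity $\theta\exp(-2^{-u}x)\,dx/x$, whose law is within $\theta2^{-u}$ of that of $\Pi$ in total variation. Now $F(qS)$ is the density of $\sum_i(\xi_i-q)X_i$ at zero. Retaining only the minimizing vote of the large players gives
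\begin{equation}\label{levy}
\PP(\cB\mid\mathcal F_u)\ge\min_{|y|\le d_u}\pi(y)-\theta2^{-u}.
\end{equation}
If $qS\in\Lambda$, then $d_u\le2^uR(u)$, and $\liminf_u2^uR(u)<\infty$ almost surely by Fatou's lemma. On this event the left side of \eqref{levy} therefore does not tend to zero. By L\'evy's zero--one law it tends to $\mathbf 1_{\cB}$, so $\cB$ occurs.

For large $u$, \eqref{levy} is positive on the event $M(u)=0$, which has positive probability. Hence $\gamma>0$. With positive probability $W_1^\downarrow>q$, and then $qS\notin\Lambda$. Hence $\gamma<1$.
\end{proof}

\begin{remark}
Fair votes split the Poisson process into two independent processes with parameter $\theta/2$. The expected Coleman index of the limit game, that is, the expected probability that a random coalition wins, is therefore $\PP(\mathrm{Beta}(\theta/2,\theta/2)\ge q)$. This is analytic in $\theta$ and shows no transition. The Coleman index of an individual game behaves differently. For $c\le1$ it is almost surely locally constant on a set of quotas of full measure, and for $c>1$ it is almost surely continuously differentiable.
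\end{remark}

\section{Voting Power in Large Finite Games}

If $c_n\to c\in(0,\infty)$, the ranked Dirichlet vectors converge in distribution to the Poisson--Dirichlet law (Kingman, 1975). The total weight is gamma distributed and independent of the normalized vector. By the theorems of Skorokhod and Scheff\'e we may therefore couple the games so that the ranked unnormalized weights, padded with zeros, converge almost surely in $\ell^1$. We use this coupling in the present section, and write $S_n$ and $S$ for the total weights of the finite and limit games.

The value of $\sum_i(\xi_i-q)X_i^\downarrow$ changes by at most the $\ell^1$ distance between the weight vectors. Hence
\begin{equation}\label{stable}
qS\notin\Lambda\quad\Longrightarrow\quad N_n=N_\infty<\infty\ \text{ for all large }n .
\end{equation}

Let $G_\alpha$ be the distribution function of $\mathrm{Gamma}(\alpha,1)$. The bounds $1-x\le e^{-x}\le1$ give, uniformly in $u\ge0$ and $\alpha\le1$,
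\begin{equation}\label{mean}
G_\alpha(2^{-u})=e^{-c_nu/n}(1+O(\alpha)),\qquad \E M(u)=n(1-e^{-c_nu/n})+O(c_n).
\end{equation}
A change of variables gives $G_\alpha(x/2)\ge2^{-\alpha}G_\alpha(x)$.

\subsection{The last relevant scale}

Assume that $c_n\to c\in(1,\infty)$. Then $c(1-\rho)<1$, so we may fix $\rho_0<\rho$ with $c(1-\rho_0)<1$. Put $u_0=\lceil\rho_0n\rceil$, and let $\tau$ be the first integer $u\ge u_0$ with $H(u)\le0$.

\begin{lemma}\label{lem:walk}
There is $\kappa\in(0,\frac12]$ such that for every $\delta>0$ there is $K$ for which, for large $n$ and with probability at least $1-\delta$, we have $M(0)\le K$, $H(\tau)=0$ and
\begin{equation}\label{walk}
H(u)\ge\kappa\min(u,\tau-u)-K\quad(0\le u\le\tau),\qquad
H(u)\le K-\kappa(u-\tau)\quad(u\ge\tau).
\end{equation}
Moreover, $(\tau-\rho(c_n)n)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2:=\frac{\rho(1-\rho)}{(1-c(1-\rho))^2}.
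\]
\end{lemma}

\begin{proof}
By \eqref{mean}, $\E M(0)=O(1)$. By concavity, $\E M(u)\ge(1+2\kappa)u-O(1)$ for $u\le u_0$ if $\kappa$ is small. Chernoff's bound, summed over $u$, shows that $H(u)\ge\kappa u-K$ on $[0,u_0]$ and $H(u_0)>0$, except with a probability that is small for large $K$ and $n$. Since $H$ drops by at most one per step, $H(\tau)=0$.

Reveal the cells one by one. For $u\ge u_0$, the increment $M(u+1)-M(u)$ is conditionally binomial. It has at most $(1-\rho_0)n$ trials and success probability at most $1-2^{-\alpha}\le c_n/n$. Its mean is thus at most some $c'<1$. For small $a,\kappa>0$ we have $c'(e^a-1)-a+2a\kappa\le0$, so $\exp(a(H(u)+2\kappa u))$ is a supermartingale for $u\ge u_0$.

For each integer $m\ge0$, let $\tau_m$ be the first $u\ge u_0$ with $H(u)\le m$. By the maximal inequality, except with probability $\sum_me^{-a(m+K)}$,
\[
H(u)\le2m+K-2\kappa(u-\tau_m)\qquad\text{for all }m\ge0,\ u\ge\tau_m .
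\]
The case $m=0$ gives the second bound in \eqref{walk}. For $u_0\le u\le\tau$, take $m=H(u)$, so that $\tau_m\le u$, and evaluate at time $\tau$. This yields $0\le2H(u)+K-2\kappa(\tau-u)$, which completes the first bound.

Finally let $u=\lfloor\rho(c_n)n+x\sqrt n\rfloor$. On the event \eqref{walk},
\begin{equation}\label{sandwich}
\{H(u)<-K\}\subset\{\tau\le u\}\subset\{H(u)\le K\}.
\end{equation}
By \eqref{mean} and the central limit theorem for the binomial distribution, $H(u)/\sqrt n$ is asymptotically normal with mean $-(1-c(1-\rho))x$ and variance $\rho(1-\rho)$. The last assertion follows.
\end{proof}

\begin{proposition}\label{prop:main}
Let $c_n\to c\in(1,\infty)$ and $\varepsilon>0$. For all sufficiently large $L$ and all $n\ge n_0(L)$, with probability at least $1-\varepsilon$ we have $N_n\le M(\tau+L)$ and
\begin{equation}\label{main}
|h_k(qS_n)-F(qS)|\le\varepsilon\quad\text{for every player with }2^{L-\tau}\le X_k<2^{-L}.
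\end{equation}
Here $h_k$ belongs to the finite game and $F$ to the limit game.
\end{proposition}

\begin{proof}
Condition on $\cC$ within the event of Lemma~\ref{lem:walk}, with $\delta=\varepsilon/10$. The weights are $(\omega,2K)$-rich up to level $\tau$, where $\omega(u)=\kappa\min(u,\tau-u)$. In particular, one of the cells $1,\dots,2K+1$ is occupied. Lemma~\ref{lem:upper} and \eqref{walk} show that $N_n>M(\tau+L)$ has conditional probability $O(2^{-\kappa L})$.

We treat the cells below and above $a:=\lceil\tau/4\rceil$ separately. All functions $F_u$ in the next two paragraphs belong to the finite game.

The weights are $(\kappa u^{3/4},2K)$-rich up to level $s^*=\lfloor\tau/2\rfloor$. Apply Proposition~\ref{prop:unif} with $s=s^*$ and a fixed $s_1\ge s_0$. Except with probability $\delta$, we have $\|F_a-F_{s_1}\|_\infty\le\zeta(s_1)$, and every player in the cells $L+1,\dots,a$ satisfies
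\[
\|h_k-F_{s_1}\|_\infty\le\zeta(s_1)+2\cdot4^{s_1}2^{-L}+B\,2^{1+a-s^*}.
\]
The last term tends to zero as $n\to\infty$.

Now let player $k$ lie in cell $u$, with $a\le u\le\tau-L$. Then $h_k-F_u=\mu^{(k)}*g$, where
\[
g=X_k^{-1}\mathbf 1_{(0,X_k]}-\tfrac12\big(\phi_u+\phi_u(\cdot-X_k)\big).
\]
Given $X_k$, this is a test function of level $u$. Proposition~\ref{prop:point}, applied to the other players with $b=qX_k$, bounds the conditional expectation of $|h_k-F_u|(qS_n)$ by $C2^{-\omega(u)/2}$. It gives the same bound for $|F_{u+1}-F_u|(qS_n)$. In this range $\omega(u)\ge\kappa(\tau-u)/3$. By \eqref{walk}, cell $u$ holds at most $M(\tau)-M(u-1)\le\tau-u+K+1$ players. Therefore
\[
\E\Big[\sum_{u=a}^{\tau-L}\Big(|F_{u+1}-F_u|+\sum_{k\text{ in cell }u}|h_k-F_u|\Big)(qS_n)\;\Big|\;\cC\Big]
\le C\sum_{l\ge L}(l+K+2)2^{-\kappa l/6}.
\]
The right side tends to zero as $L\to\infty$. The sum on the left dominates $|h_k-F_a|(qS_n)$ for every player in these cells.

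It remains to compare the finite and limit games. For fixed $s_1$, the Lipschitz property of $\phi_{s_1}$ shows that $F_{s_1}(qS_n)$ converges almost surely to the corresponding value in the limit game. That value tends to $F(qS)$ as $s_1\to\infty$, by Theorem~\ref{thm:limit}. Choose $s_1$ large, then $L$, then $n$, and apply Markov's inequality.
\end{proof}

\subsection{The number of non-dummies}

Put $T_n:=\max\{k:W_k^\downarrow\ge2^{-k}\}$. This set is nonempty because the weights sum to one.

\begin{theorem}\label{thm:giant}
Fix $q\in[\frac12,1)$ and let $c_n\to c<\infty$.
\begin{enumerate}
\item[(a)] If $c\le1$, then $N_n$ converges in distribution to the finite variable $N_\infty$, where $N_\infty:=1$ for $c=0$.
\item[(b)] If $c>1$, then $\PP(N_n=k)\to\PP(N_\infty=k)$ for every fixed $k$, and the remaining mass satisfies
\[
\PP(N_n>\rho n/2)\to\gamma(c,q)\in(0,1).
\]
Conditionally on $N_n>\rho n/2$, the difference $N_n-T_n$ is bounded in probability, and
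\[
\frac{N_n-\rho(c_n)n}{\sqrt n}\xrightarrow{\ d\ }\mathcal N\Big(0,\frac{\rho(1-\rho)}{(1-c(1-\rho))^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $c=0$, then $\E W_1^\downarrow\ge\E\sum_iW_i^2=(\alpha+1)/(n\alpha+1)\to1$. The largest player is therefore a dictator with probability tending to one. The rest of (a) follows from Theorem~\ref{thm:limit} and \eqref{stable}.

Let $c>1$. Outside $\cB$ we again have $N_n=N_\infty$ for large $n$. On $\cB$ we have $F(qS)>\varepsilon$, except with a probability that vanishes as $\varepsilon\to0$. In that case \eqref{main} shows that the players in its range are non-dummies. This range is occupied, so all larger players are non-dummies too. Together with \eqref{walk}, this gives
\begin{equation}\label{window}
\tau-L-K\le M(\tau-L)\le N_n\le M(\tau+L)\le\tau+L+K .
\end{equation}
Thus $N_n-\tau$ is bounded in probability on $\cB$, and $\PP(\cB\,\triangle\,\{N_n>\rho n/2\})\to0$.

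To compare $T_n$ with $\tau$, enlarge $K$ so that $|\log_2S_n|\le K$ with probability close to one. The inequality $W_k^\downarrow\ge2^{-k}$ then follows from $H(k-K)\ge K$, and it implies $H(k+K)\ge-K$. By \eqref{walk}, $T_n-\tau$ is bounded in probability.

Finally, we show that the normal limit for $\tau$ persists after conditioning on $\cB$. Up to an event of arbitrarily small probability, $\cB$ says that the $J$ largest weights lie in some finite union of boxes. Their limiting law is absolutely continuous, so for large $n$ we may use the $J$ largest weights of the finite game instead. Condition on these weights, and let $x$ be the smallest of them. For $2^{-u}<x$, the variable $M(u)-J$ is binomial with parameters $n-J$ and $1-G_\alpha(2^{-u})/G_\alpha(x)$. Here $G_\alpha(x)=1-O(1/n)$, uniformly for $x$ bounded away from zero. The normal limit of $H(u)/\sqrt n$ is therefore unchanged, and \eqref{sandwich} completes the proof.
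\end{proof}

\subsection{Penrose's law}

\begin{theorem}\label{thm:penrose}
Fix $q\in[\frac12,1)$ and let $c_n\to c\in(1,\infty)$. For every $\varepsilon>0$ there is $L$ such that, for all large $n$ and with probability at least $1-\varepsilon$,
\[
1-\varepsilon\le\frac{\psi_j^\downarrow(q)/\psi_k^\downarrow(q)}{W_j^\downarrow/W_k^\downarrow}\le1+\varepsilon
\qquad\text{for all }L\le j,k\le N_n-L .
\]
\end{theorem}

\begin{proof}
Outside $\cB$, the range of ranks is empty with probability close to one when $L$ is large, by \eqref{stable}. On $\cB$, choose $b>0$ such that $\PP(0<F(qS)<b)$ is small. Apply Proposition~\ref{prop:main} with an error much smaller than $\varepsilon b$, and call its constant $L'$. By \eqref{ratio}, the required inequality holds for all ranks in $(M(L'),M(\tau-L')]$. The variable $M(L')$ is bounded in probability, and $M(\tau-L')\ge N_n-2L'-2K$ by \eqref{window}.
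\end{proof}

\section{The Disappearance of Dummy Players}

When $c_n\to\infty$, a quota $q>\frac12$ lies far in the tail of the distribution of coalition weights, so absolute error bounds at the quota are too weak. We instead use a group of players of bounded total weight to make fine adjustments. The other players bring the coalition close to the quota.

\begin{theorem}\label{thm:poisson}
Fix $q\in[\frac12,1)$, let $\alpha_n\le1$ and $c_n\to\infty$, and put $\lambda_n:=ne^{-c_n}=n2^{-n\alpha_n}$. If $\lambda_n\to\lambda\in[0,\infty)$, then the number $n-N_n$ of dummies converges in distribution to a Poisson variable with mean $\lambda$. If $\lambda_n\to\infty$, then $(n-N_n)/\lambda_n\to1$ in probability.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume one of two cases:
\[
\text{(I)}\ \ c_n\le n^{1/10},\quad s:=\lfloor\rho(c_n)n-n^{4/5}\rfloor;\qquad\quad
\text{(II)}\ \ c_n>n^{1/10},\quad s:=\lceil3\alpha^{-1}\log_2n\rceil .
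\]
Steps 1--3 show that, with probability tending to one, every player of weight at least $n2^{-s}$ is a non-dummy. Note that $n2^{-s}\to0$.

\smallskip\emph{Step 1: a rich group of bounded weight.}
The probability $p_w$ of cell $w\ge1$ satisfies
\begin{equation}\label{cell}
np_w\ge c_n2^{-\alpha w}/e ,
\end{equation}
because $\Gamma(1+\alpha)\le1$. Mark each player in cell $w\ge1$ independently with probability $\min(1,2^{w/2+1}/(np_w))$. The expected total weight of the marked players is at most $\sum_w2^{2-w/2}<10$. The number of marked players in the cells $1,\dots,u$ is binomial with mean
\[
m(u)=\sum_{w=1}^u\min(np_w,2^{w/2+1}).
\]
We claim that, for large $n$,
\begin{equation}\label{marked}
m(u)\ge u+u^{3/4}\qquad(1\le u\le s).
\end{equation}
Put $u_1=\lfloor(2\alpha)^{-1}\log_2c_n\rfloor$, which is at least $2/\alpha$ for large $n$. For $w\le u_1$ we have $np_w\ge\sqrt{c_n}/e$. Hence $m(u)\ge2u$ for $u\le u_1$.

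In case (II), each term with $u_1/2\le w\le u_1$ is at least $c_n^{1/8}$. Thus $m(u_1)\ge\alpha^{-1}n^{1/80}\ge2s$, which proves \eqref{marked}.

In case (I), all players in cells $w\ge2\log_2n$ are marked. By \eqref{mean},
\[
m(u)-u\ge\Psi(u)-O(c_n\log n),\qquad\Psi(u):=n(1-e^{-c_nu/n})-u .
\]
The function $\Psi$ is concave and equals $n/2-o(n)$ at $u=1/\alpha$. It vanishes at $\rho(c_n)n$, and its slope is at most $-\frac12$ for $u\ge n/2$. Hence $\Psi\ge n^{4/5}/2$ on $[1/\alpha,s]$, and \eqref{marked} follows.

By \eqref{marked} and Chernoff's bound, fewer than $u+\frac12u^{3/4}$ players are marked in the cells $1,\dots,u$ with probability at most $e^{-\sqrt u/16}$. Fix $\delta>0$. There is therefore $K$, independent of $n$, such that the following holds with probability at least $1-\delta$. The marked players have total weight at most $K$, and, given $\cC$ and the marks, they are $(\frac12u^{3/4},K)$-rich up to level $s$.

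\smallskip\emph{Step 2: fine adjustment.}
Apply Proposition~\ref{prop:unif} to the marked players, at the cost of another $\delta$ in probability. In Steps 2 and 3, $F_{s_1}$ and $h_k$ refer to this family. Put $b=1/(K+2)$, and fix $s_1\ge s_0$ with $\zeta(s_1)\le b/8$. The density $F_{s_1}$ vanishes outside $[-1,K+1]$, so its maximum is at least $b$. By the Lipschitz bound, $F_{s_1}\ge b/2$ on a closed interval $I\subset[-1,K+1]$ of length $\ell:=b4^{-s_1}$.

Let $k$ be any player, marked or not, with $n2^{-s}\le X_k\le\ell/16$. By \eqref{U2}, for large $n$,
\begin{equation}\label{positive}
h_k\ge\frac b2-\frac b8-\frac b8-\frac{2B}n>0\qquad\text{on }I .
\end{equation}

\smallskip\emph{Step 3: reaching the quota.}
Fix a cell $w$ contained in $(0,\ell/16]$. By \eqref{cell}, with probability tending to one its players have total weight at least $\beta c_n$, for some constant $\beta>0$. On the other hand, $\E\max_iX_i^2\le n\alpha(\alpha+1)=O(c_n)$. So, with probability tending to one, the unmarked players in cell $w$ outweigh the largest player even after any one of them is removed.

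Consider the unmarked players other than $k$. Their total weight is at least $S_n-K-1$, and consecutive subsums of their weights differ by at most $\ell$. Indeed, this is true for those in cell $w$, and it is preserved by adding a weight that does not exceed the current total. Since $S_n\to\infty$ in probability, some coalition $Q$ of these players has a weight $X(Q)$ with $qS_n-X(Q)\in I$.

By \eqref{positive}, there is then a coalition $Q'$ of marked players, not containing $k$, with
\[
qS_n-X_k\le X(Q)+X(Q')<qS_n .
\]
So $k$ is a non-dummy. This applies to the players in cell $w$, and monotonicity covers all weights above $\ell/16$. As $\delta$ was arbitrary, the assertion made before Step 1 follows.

\smallskip\emph{Step 4: counting.}
In case (II), the probability that some weight is below $n2^{-s}$ is at most $2n(n2^{-s})^\alpha\le2/n$. Thus $\PP(N_n=n)\to1$, in agreement with $\lambda_n\to0$.

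In case (I), put $s_-=s-\lceil\log_2n\rceil$ and $s_+=\lceil\rho(c_n)n+n^{4/5}\rceil$. With probability tending to one, cell $1$ is occupied and $\sup_u|M(u)-\E M(u)|\le n^{2/3}$; the latter follows from the Dvoretzky--Kiefer--Wolfowitz inequality. The slope bound on $\Psi$ then gives $\sum_{u>s_+}2^{H(u)}\to0$. By Lemma~\ref{lem:upper} and Steps 1--3, with probability tending to one,
\[
n-M(s_+)\le n-N_n\le n-M(s_-).
\]
Both bounds are binomial variables with $n$ trials. We have $c_nn^{-1/5}\to0$ and $c_n(1-\rho(c_n))\to0$, so \eqref{mean} shows that both have mean $(1+o(1))\lambda_n$. The theorem follows.
\end{proof}

\begin{corollary}\label{cor}
For every fixed $q\in[\frac12,1)$,
\[
\lim_{n\to\infty}\ \sup_{0<\alpha\le1}\big|\PP(\text{no player is a dummy})-\exp(-n2^{-n\alpha})\big|=0 .
\]
\end{corollary}

\begin{proof}
Every sequence $\alpha_n$ has a subsequence along which $c_n$ and $\lambda_n$ converge in $[0,\infty]$. If $c_n$ has a finite limit, both terms tend to zero by Theorem~\ref{thm:giant}. Otherwise Theorem~\ref{thm:poisson} applies.
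\end{proof}

\section{Concluding Remarks}

Between the uniform measure and dictatorship, Dirichlet voting games pass two thresholds. Dummies first appear when $n\alpha$ falls to about $\log_2n$. The set of players with power shrinks to a bounded one when $n\alpha$ falls to $1/\ln2$. Changing a fixed quota below $1$ moves neither threshold. For fixed $c>1$ and large $n$, it also cannot change the fraction $\rho$: the quota enters only through the probability $\gamma(c,q)$ that this fraction is reached, the law of the bounded alternative, and terms of lower order.

Several questions remain open. We have no formula for $\gamma(c,q)$. The analogy with random graphs suggests a critical window $c_n=1+O(n^{-1/3})$, with rare games having of order $n^{2/3}$ non-dummies, but we have not proved this. Our proportionality theorem requires $n\alpha$ to stay bounded, and we have not treated $\alpha>1$ or quotas tending to $1$.

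\section*{Appendix. Proof of Proposition \ref{prop:unif}}

Constants $C$ depend only on $\kappa$ and $K$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{step}
\|\nu*(\phi_{s+1}-\phi_s)\|_\infty\le2^{-\omega(s)/5}
\end{equation}
for all $s_0\le s\le s^*$ and for every $\nu$ equal to $\mu$ or to some $\mu^{(k)}$.

Fix a large $s$ and put $m=\lceil s+\omega(s)-K\rceil-1$, so that $s\le m\le2s$. Take the first $m+1$ weights in order of least level, and delete one of them. This produces $m+1$ possible subfamilies, each $(\omega,K+1)$-rich up to level $s$. Every $\nu$ is the convolution of a probability measure with the coalition distribution of one of these subfamilies. Since $\sum_ss2^{-\omega(s)/4}<\infty$, it suffices to show that \eqref{step} fails for a given subfamily $X_1,\dots,X_m$ with probability at most $C\eta$, where
\[
\eta:=2^{-\omega(s)/4}.
\]

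Let $v_j$ be as in \eqref{sums}. Put $g_m=\phi_{s+1}-\phi_s$, and define
\[
g_{j-1}(y)=\tfrac12g_j(y)+\tfrac12g_j(y-X_j),\qquad j=m,\dots,1 .
\]
We must bound $\|g_0\|_\infty$. The function $g_m$ vanishes outside $[-2^{-s},2^{-s}]$ and is bounded by $2^s$. Every $g_j$ has Lipschitz constant at most $3\cdot4^s$ and depends only on $X_{j+1},\dots,X_m$.

Lemma~\ref{lem:L2}, applied to $X_{j+1},\dots,X_m$, and \eqref{sums} give $\E\|g_j\|_2^2\le C2^j\eta^4$. Put $Z_j=4^{-j}v_j\|g_j\|_2^2$. By the second bound in \eqref{sums}, $\E\sum_jZ_j\le C\eta^4$. Hence, except with probability $C\eta$,
\begin{equation}\label{Z}
Z_j\le\eta^3\qquad\text{for all }j .
\end{equation}

For $t\in\R$ and $\xi\in\{0,1\}^m$, define
\[
y_j=t+\sum_{i>j}\xi_iX_i,\qquad b_j(t,\xi)=2^{-j}\big|g_j\big(y_j+(2\xi_j-1)X_j\big)\big| .
\]
The density of $X_j$ is at most $v_j$, so $\E(b_j^2\mid X_{j+1},\dots,X_m)\le Z_j$. Call $j$ \emph{bad} for $(t,\xi)$ if $b_j>\eta$ and $Z_j\le\eta^3$. This event is determined by $X_j,\dots,X_m$, and its probability given $X_{j+1},\dots,X_m$ is at most $\eta$. Thus any prescribed $l+1$ indices are all bad with probability at most $\eta^{l+1}$.

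Take $l=\lceil16m/\omega(s)\rceil$, so that $\eta^l\le2^{-4m}$. Choose a set $\mathcal T$ of at most $4\cdot2^s/\eta$ points such that every point of $[-2^{-s},2^{-s}]$ is within $\eta4^{-s}/3$ of $\mathcal T$. We take a union bound over $t\in\mathcal T$, over $\xi$, and over sets of indices. Except with probability
\[
(4\cdot2^s/\eta)\,4^m\,\eta^{l+1}\le4\cdot2^{-m}\le C\eta,
\]
no pair $(t,\xi)$ with $t\in\mathcal T$ has more than $l$ bad indices. Assume that this holds, together with \eqref{Z}.

Now let $y$ be any point with $g_0(y)\ne0$. Put $y_0=y$, and successively choose $y_j\in\{y_{j-1},y_{j-1}-X_j\}$ to maximize $|g_j(y_j)|$. This defines $\xi$ and $t=y_m$ as above. The values $|g_j(y_j)|$ do not decrease with $j$, so $|t|\le2^{-s}$. The numbers $A_j=2^{-j}|g_j(y_j)|$ satisfy
\[
A_{j-1}\le A_j+b_j(t,\xi),\qquad b_j(t,\xi)\le A_j .
\]
Replacing $t$ by a nearest point of $\mathcal T$ changes each $b_j$ by at most $\eta$. Hence $b_j(t,\xi)\le2\eta$ for all but at most $l$ indices. At each exceptional index we still have $A_{j-1}\le2A_j$. Therefore
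\[
|g_0(y)|=A_0\le2^l(2^{s-m}+2m\eta)\le C\,s\,2^l\,2^{-\omega(s)/4}.
\]
Since $l=O(s^{1/4})$ and $\omega(s)=\kappa s^{3/4}$, this proves \eqref{step} for large $s$.

Summing \eqref{step} over the levels from $s_1$ to $s-1$ gives \eqref{U1}, and the same inequality with $\mu^{(k)}$ in place of $\mu$. In particular,
\[
\|\mu^{(k)}*\phi_s\|_\infty\le B:=2^{s_0}+\zeta(s_0).
\]

Finally, let $I=[y-X_k,y)$. The mass $\mu^{(k)}(I)$ lies between the integrals of $\mu^{(k)}*\phi_s$ over $I$ shortened and over $I$ lengthened by $2^{-s}$ at each end. Thus $h_k(y)$ differs from the mean of $\mu^{(k)}*\phi_s$ over $I$ by at most $2^{1-s}B/X_k$. Replacing $\phi_s$ by $\phi_{s_1}$ changes this mean by at most $\zeta(s_1)$. Replacing $\mu^{(k)}$ by $\mu$, and then the mean by the value at $y$, costs at most $4^{s_1}X_k$ each time. This proves \eqref{U2}, also for a player outside the family. \qed

\section*{References}
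\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baker, S., Koivusalo, H., Troscheit, S., Zhang, X., 2025. On the Fourier transform of random Bernoulli convolutions. arXiv:2507.21605.

Barth\'el\'emy, F., Lepelley, D., Martin, M., 2013. On the likelihood of dummy players in weighted majority games. Social Choice and Welfare 41, 263--279.

Bollob\'as, B., Riordan, O., 2012. Asymptotic normality of the size of the giant component via a random walk. Journal of Combinatorial Theory, Series B 102, 53--61.

Boratyn, D., Kirsch, W., S\l omczy\'nski, W., Stolicki, D., \.Zyczkowski, K., 2020. Average weights and power in weighted voting games. Mathematical Social Sciences 108, 90--99. arXiv:1905.04261.

Borgs, C., Chayes, J., Pittel, B., 2001. Phase transition and finite-size scaling for the integer partitioning problem. Random Structures and Algorithms 19, 247--288.

Brito, G., Fowler, C., Junge, M., Levy, A., 2018. Ewens sampling and invariable generation. Combinatorics, Probability and Computing 27. arXiv:1610.04212.

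Burnette, C., 2026. Invariant subsets and invariable generation of Ewens random permutations and cyclations. arXiv:2611.41875.

Dubey, P., Shapley, L.S., 1979. Mathematical properties of the Banzhaf power index. Mathematics of Operations Research 4, 99--131.

Erd\H{o}s, P., R\'enyi, A., 1959. On random graphs I. Publicationes Mathematicae Debrecen 6, 290--297.

Erd\H{o}s, P., R\'enyi, A., 1960. On the evolution of random graphs. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 5, 17--61.

Filmus, Y., Oren, J., Soundararajan, K., 2016. Shapley values in weighted voting games with random weights. Preprint.

Jelnov, A., Tauman, Y., 2014. Voting power and proportional representation of voters. International Journal of Game Theory 43, 747--766.

Kingman, J.F.C., 1975. Random discrete distributions. Journal of the Royal Statistical Society, Series B 37, 1--22.

Lindner, I., Machover, M., 2004. L.S. Penrose's limit theorem: proof of some special cases. Mathematical Social Sciences 47, 37--49.

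Lindner, I., Owen, G., 2007. Cases where the Penrose limit theorem does not hold. Mathematical Social Sciences 53, 232--238.

Penrose, L.S., 1946. The elementary statistics of majority voting. Journal of the Royal Statistical Society 109, 53--57.

Penrose, L.S., 1952. On the Objective Study of Crowd Behaviour. H.K. Lewis, London.

Peres, Y., Simon, K., Solomyak, B., 2006. Absolute continuity for random iterated function systems with overlaps. Journal of the London Mathematical Society 74, 739--756.

Tikhomirov, K., 2020. Singularity of random Bernoulli matrices. Annals of Mathematics 191, 593--634.

\endgroup
\end{document}
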